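# THE LAST CRITIC BUYS ONE MIXING TIME: A DESIGN LAW FOR CRITIC LIBRARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A change of tasks can do the work of feedback. The optimal critics of $n-1$ singleton-avoidance tasks determine an $n$-state discounted MDP. With noise level $\delta$ and horizon $H$, however, they match the $H\delta$ error of all $n$ such critics only after $\Theta(1+n\kappa)$ adaptive rounds, where $\kappa<1$ bounds the transition-row diameter. We ask whether this cost comes from the number of critics or from their tasks. Our $n-1$ *homing* tasks each avoid one state and reward a common home state. Read in a single batch, they recover every kernel with error $O_n(\tau H\delta)$, where $\tau=(1-\gamma\kappa)^{-1}$ and $\gamma$ is the discount. A smaller home reward gives the explicit bound $160nH\delta/(1-\kappa)^3$. No fixed design improves the factor $\tau$. For $n\ge9$ and at least $n$ actions, every library of at most $n$ tasks pays it, with exactly one exception: the complete singleton-avoidance library. Once tasks can be designed, the $n$th critic is worth one mixing time of precision.

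## 1 INTRODUCTION

Optimal values for several tasks can be inverted to recover the dynamics that produced them (Letcher et al., 2026). A guarantee for every environment is harder to obtain, since each task has its own optimal policy. Anonymous (2026) gives one for the tasks that avoid a single state. All $n$ of these critics recover the kernel with error of order $nH\delta$. Any $n-1$ determine it exactly, but an omission fixed in advance can raise the error to order $H^2\delta$. That paper repairs the loss by choosing the omission adaptively, and concludes that the last critic pays for parallel acquisition.

Its recovery risk optimizes queries and decoders for a given set of tasks. The tasks themselves are also a choice. If an agent may train only $n-1$ critics, all specified before it sees the environment, what should they be, and what does it lose by having no $n$th?

One small change removes the need for feedback. Call the omitted state *home*, and let every remaining task earn a reward there. For each fixed $\kappa<1$, these $n-1$ critics attain the complete library's horizon–noise order in one round. Their error grows only linearly with the mixing scale $\tau=(1-\gamma\kappa)^{-1}$.

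We then show that this dependence is optimal among fixed libraries. Even an $n$th task does not help unless the library is exactly singleton avoidance, up to rescaling and shifting its costs. Singleton avoidance is therefore the only library of its size whose worst-case error is $O(H\delta)$ without a mixing assumption.

The upper bound rewrites the homing values as differences of avoidance values under a common action toll. Probability conservation recovers the missing common term by averaging. The known inverse-sign theorem does not cover tolls, so we prove stability by a stopping argument that orders the tasks by scale. The lower bound uses two decision states whose action sets cancel the signal of a transition change in all critics at once.

## 2 Protocol and recovery risk

**Designed libraries.** The state set $S$ has $n\ge2$ elements, action sets are finite and nonempty, and $H=(1-\gamma)^{-1}$ with $0\le\gamma<1$. A task is a state cost $c\in[-1,1]^n$. Its value and critic under the kernel $P$ satisfy

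$$V_c(s)=c(s)+\gamma\min_a q_c(s,a),\qquad q_c(s,a)=P_{sa}V_c. \tag{1}$$

A library $\mathcal C=(c_1,\dots,c_m)$ has an $n\times m$ value matrix $V$ and a critic table $q_P$. Two libraries are *equivalent* if they agree after reordering tasks, multiplying tasks by positive numbers, and adding constants to tasks. For a fixed state $o$ and $0<\epsilon\le1$, put

$$\mathcal C_{\rm full}=(e_g)_{g\in S},\qquad \mathcal C_{\rm home}^{\epsilon}=(e_g-\epsilon e_o)_{g\ne o}. \tag{2}$$

**Mixing scale.** Let $\kappa(P)$ be the largest total-variation distance between two transition rows. We assume $\kappa(P)\le\kappa$ with $0<\kappa\le1$, so $\kappa=1$ allows all kernels. Define

$$\tau=\frac1{1-\gamma\kappa}. \tag{3}$$

This is within a factor two of $\min\{H,(1-\kappa)^{-1}\}$. A row $\eta$ is *zero-sum* if $\eta\mathbf 1=0$. Such a row obeys $|\eta v|\le\frac12\|\eta\|_1\operatorname{span}(v)$.

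**One-round risk.** The library is fixed first. A possibly randomized decoder then receives one table $Z$ and returns $\widehat P$. Its minimax risk is

$$\mathcal R_{\mathcal C}(\delta;H,\kappa)=\inf_{\widehat P}\ \sup_{\substack{\kappa(P)\le\kappa\\ \|Z-q_P/H\|_{\max}\le\delta}}\mathbb E\max_{s,a}\|\widehat P_{sa}-P_{sa}\|_1. \tag{4}$$

Upper bounds hold for all action sets. Lower bounds use $A$ actions per state, some of which may be duplicates.

## 3 The Design Law

We compare against the following known results.

**Proposition 1** (Singleton benchmarks; Anonymous, 2026)**.** *The complete library has risk at most $8nH\delta$. No library of fewer than $n-1$ tasks identifies every kernel. Suppose $\kappa<1$, $b=\lceil1/\kappa\rceil$, $n\ge b+2$, $A\ge b+3$, and $H\ge2$. Then reading $n-1$ singleton critics in one round has risk at least $\frac2n\min\{(b+1)H^2\delta,1/(8b^2)\}$. Attaining $O(H\delta)$ with $n-1$ of them requires at least $\lceil(n-1)/b\rceil$ rounds.*

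**Theorem 1** (Design law)**.** *The following hold for all $H\ge1$, $0<\kappa\le1$, and $\delta\ge0$.*

*(a) For every $n\ge2$ there is a constant $C_n$, depending only on $n$, such that*

$$\mathcal R_{\mathcal C^1_{\rm home}}(\delta;H,\kappa)\le\min\{2,\ C_n\tau H\delta\}. \tag{5}$$

*(b) Let $n\ge9$ and $A\ge n$. If $\mathcal C$ has at most $n$ tasks and is not equivalent to $\mathcal C_{\rm full}$, there is $c_{\mathcal C}>0$, depending only on $\mathcal C$, such that*

$$\mathcal R_{\mathcal C}(\delta;H,\kappa)\ge\min\{\kappa,\ c_{\mathcal C}\tau H\delta\}. \tag{6}$$

The library in (a) has no parameter to tune, and any state can serve as home. Its decoder uses neither $\kappa$ nor $\delta$. If $\kappa$ is known, a smaller home reward also gives linear dependence on $n$.

**Theorem 2** (Linear dimension dependence in one round)**.** *For $n\ge2$, $0<\kappa<1$, and $\epsilon=(1-\kappa)^2/(4n)$,*

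$$\mathcal R_{\mathcal C^\epsilon_{\rm home}}(\delta;H,\kappa)\le\frac{160\,nH\delta}{(1-\kappa)^3}. \tag{7}$$

At $\kappa=1/2$, the coefficient of $nH\delta$ is $1280$. The coefficient proved by Anonymous (2026) for sequential singleton queries is $2^{273}$, and the one for block queries grows at least exponentially in $(1-\kappa)^{-1}$.

**Corollary 1** (Exact one-round boundary)**.** *Fix $n\ge9$, $A\ge n$, and $0<\kappa\le1$. One batch of $n-1$ deterministically chosen tasks can achieve risk $O(H\delta)$, uniformly in $H$ and $\delta$, if and only if $\kappa<1$. This holds even if the tasks may depend on $H$ and $\delta$.*

Table 1: **Task design replaces a horizon factor by a mixing time.** Orders are for fixed $n$ and small $\delta$, under the size conditions above. The first three rows are from Anonymous (2026).

| Library | Critics | Rounds | Recovery error |
|---|---|---|---|
| All singletons | $n$ | 1 | $\Theta(H\delta)$ |
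| Singletons, fixed omission | $n-1$ | 1 | $\Theta(H^2\delta)$ |
| Singletons, adaptive omission, $\kappa<1$ | $n-1$ | $\Theta(1+n\kappa)$ | $O_\kappa(H\delta)$ |
| Homing | $n-1$ | 1 | $\Theta(\tau H\delta)$ |
| Any fixed library not equivalent to $\mathcal C_{\rm full}$ | $\le n$ | 1 | $\Omega(\tau H\delta)$ |

## 4 A home state turns omission into averaging

Let $V_g$ be the value of $e_g-\epsilon e_o$. Let $Y$ be the largest discounted occupation of home,

$$Y(s)=\mathbf 1\{s=o\}+\gamma\max_aP_{sa}Y,$$

and let $\pi$ be a maximizing policy. Neither is observed. Define

$$G_{sa}=\epsilon\gamma\,(P_{s\pi(s)}-P_{sa})Y\ge0,\qquad X_g=V_g+\epsilon Y\ \ (g\ne o),\qquad X_o=Y.$$

Adding the Bellman equations of $V_g$ and $\epsilon Y$ gives

$$X_g(s)=\mathbf 1\{s=g\}+\min_a\{G_{sa}+\gamma P_{sa}X_g\} \tag{8}$$

for $g\ne o$. When $\epsilon=1$, it also holds for $g=o$. Each task thus avoids one state while paying a toll $G$. The toll is the same for all tasks, and $\pi$ never pays it.

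**Lemma 1** (The unobserved critic is an average)**.** *The matrix $R=I-(I-\gamma P_\pi)X$ is nonnegative and has spectral radius below one. Hence $X$ is invertible, and $u=(I-R)^{-1}\mathbf 1\ge\mathbf 1$ satisfies $Xu=H\mathbf 1$. Every zero-sum row obeys*

$$|\eta Y|\le\epsilon^{-1}\|\eta V\|_\infty. \tag{9}$$

*Proof.* Using the action $\pi(s)$ in (8) gives $R_{\cdot g}\ge0$ for $g\ne o$, while $R_{\cdot o}=0$. Nonnegative costs give $X\ge I$ entrywise. We now apply the positive-vector argument of Anonymous (2026, Lemma 5). The row $v=\mathbf 1^\top(I-\gamma P_\pi)^{-1}$ is positive and has $v(I-R)=\mathbf 1^\top X>0$. Thus $vR<v$, so the spectral radius is below one and $(I-R)^{-1}\ge I$. The claims about $X$ follow from $X=(I-\gamma P_\pi)^{-1}(I-R)$. Finally,

$$0=\eta Xu=\sum_{g\ne o}u_g\,\eta V_g+\Big(u_o+\epsilon\sum_{g\ne o}u_g\Big)\eta Y, \tag{10}$$

which gives (9). □

If $\eta V=0$, the lemma gives $\eta X=0$ and then $\eta=0$. Every homing library therefore identifies every kernel.

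Equation (10) also shows why the home reward helps. Without it, recovering the missing coordinate means dividing by its own weight, which can be smaller than the others by a factor $H$. With it, the denominator contains all the weights. No stable omission has to be found.

## 5 Stability at the minimum task count

**Decoding.** We use the simplex fit of Anonymous (2026, Lemma 6). Form $\widetilde V_i(s)=c_i(s)+\gamma H\min_aZ_i(s,a)$. Choose a probability row $\widehat P_{sa}$ minimizing $\|p\widetilde V-HZ(s,a,\cdot)\|_\infty$.

**Lemma 2** (Residual decoding)**.** *If $\|\eta\|_1\le L\|\eta V\|_\infty$ for all zero-sum rows, the fit has maximum row error at most $4LH\delta$.*

*Proof.* We have $\|\widetilde V-V\|_{\max}\le H\delta$. The true row has residual at most $2H\delta$, and so does the minimizer. The triangle inequality gives $\|(\widehat P_{sa}-P_{sa})V\|_\infty\le4H\delta$. □

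The main estimate controls the inverse of the tolled occupation matrix.

**Theorem 3** (Avoidance under a common toll)**.** *Let $\kappa(P)\le\kappa$. Let $G\ge0$ be any toll with a zero-toll action at each state, and let $X$ solve (8) for every $g\in S$. There is $C'_n$, depending only on $n$, such that every zero-sum row satisfies*

$$\|\eta\|_1\le C_n'\,\tau\,\|\eta X\|_\infty. \tag{11}$$

For $\epsilon=1$, equation (9) gives $\|\eta X\|_\infty\le2\|\eta V\|_\infty$. Theorem 1(a) follows from Theorem 3 and Lemma 2, with $C_n=8C_n'$.

**Why the horizon disappears.** If (11) failed, two large nonnegative combinations of disjoint sets of columns would nearly cancel. We locate a set of states on which both combinations remain large and the other tasks are negligible. Every policy reaches, in time $O(\tau)$, a region where the centered values of this set's own tasks nearly vanish. Stopping there makes the local inverse almost positive, so the large coefficients must have one sign. Appendix A gives the proof. Appendix B proves Theorem 2 by perturbing the untolled matrix.

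**Transfer to execution.** Planning in a model with maximum row error $e$ has normalized loss at most $\tau e$ for every reward in $[0,1]^n$ (Anonymous, 2026, Eq. (74)). For fixed $\kappa<1$, Theorem 2 therefore also gives execution loss $O_\kappa(nH\delta)$ after one round.

## 6 Two decision states defeat every other library

The lower bound starts from a local test. Take a set $U$ of $n-3$ states and distinct $y,z\in U$. Call a task *local* if it takes a constant value $k$ on $U\setminus\{y,z\}$. Its *trace* is $(c(y)-k,\ c(z)-k)$.

**Lemma 3** (Pair obstruction)**.** *Let $n\ge9$, $A\ge n$, and let $\mathcal C$ have at most $n$ tasks. Suppose that for some $U,y,z$ one of the following holds:*

1. *all local traces lie on one line through the origin;*
2. *every local trace is a nonnegative multiple of $(1,0)$ or of $(0,-1)$.*

*Then (6) holds for some $c_{\mathcal C}>0$.*

In the construction, $y$ and $z$ form one recurrent class and the rest of $U$ is absorbing. Moving transition mass from $z$ to $y$ changes each critic by a bounded amount. Two further states choose how to enter $U$, so their values can differ by order $\tau$. Different tasks choose different actions there, and we can set the difference separately for each task. Moving mass of order $1/\tau$ between these two states then cancels the first change up to $O(1/\tau)$.

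A library that escapes the lemma needs two independent local traces for every pair and every $U$. Appendix C shows that $n$ tasks can meet this demand only if all are singletons of the same sign. A four-cycle rules out the library that seeks each state, leaving avoidance.

The same device shows that adding generic tasks does not give a worst-case guarantee.

**Proposition 2** (Generic libraries leave exact ambiguity)**.** *Fix $n\ge6$, any $m\ge1$, and $A\ge m$. For Lebesgue-almost every library of $m$ tasks there is $\tau_0$ such that $\mathcal R_{\mathcal C}(0;H,\kappa)\ge\kappa$ whenever $\tau\ge\tau_0$.*

## 7 Related Work and Scope

The closest work is Anonymous (2026), from which we take the noise model, the decoder, and the common-reset device. That paper bounds the number of tasks needed by any library, but its precision bounds concern singleton libraries. Adamczyk (2025) inverts values for deterministic dynamics. Letcher et al. (2026) show that, for a fixed MDP and policy, almost every library of at least $n$ rewards identifies the kernel. Their error bound contains the norm of an inverse value matrix. Theorem 1 determines the best worst-case growth of the corresponding norm for $n-1$ fixed tasks. Proposition 2 shows that genericity fails for optimal critics when the library precedes the MDP. Value equivalence (Grimm et al., 2020) and identification from optimal actions (Batra, 2026) use different observations.

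Equation (8) is an instance of potential-based shaping (Ng et al., 1999). Span contraction (Gaubert & Qu, 2015), separation of Markov time scales (Freidlin & Wentzell, 2012), and differences of support functions (Schneider, 2014) are classical tools. The four-cycle calculation uses the distance matrix that defines graph magnitude (Leinster, 2019).

**Scope.** The constant $C_n$ comes from a contradiction argument and is not explicit. We do not obtain one bound that is linear in both $n$ and $\tau$. The constant in (6) depends on the library. For tasks retuned as $\tau$ grows, we prove that the amplification diverges but do not determine its rate. The lower bounds do not cover random or adaptive task design, and the threshold $n\ge9$ is not claimed to be sharp.

## 8 Conclusion

With any fixed amount of row overlap, $n-1$ homing critics match the complete library's horizon–noise order without feedback. What remains is a factor of one mixing time. Among fixed libraries of at most $n$ tasks, with $n\ge9$ and enough actions, only complete singleton avoidance removes it.

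## REPRODUCIBILITY STATEMENT

All new results are analytical. Theorem 2 uses one result of Anonymous (2026), restated in Appendix B. The proofs of Theorems 1 and 3, Corollary 1, and Proposition 2 are self-contained.

## AI USE STATEMENT

An AI system developed the results and wrote this manuscript. The proofs have not been independently refereed or machine-checked.

## GUIDE TO THE APPENDICES

Appendix A proves Theorem 3 and hence Theorem 1(a). Appendix B proves Theorem 2. Appendix C proves all lower bounds. The three can be read independently. For a vector $v$, we write $v^+$ and $v^-$ for its positive and negative parts.

## A PROOF OF THE COMMON-TOLL BOUND

### A.1 Preliminaries

Let $\pi$ be a zero-toll policy, and let $\pi_g$ attain the minimum in (8). The conclusions of Lemma 1 about $R$, $X$, and $u$ use only $R\ge0$ and $X\ge I$, so they hold here.

We first replace discounting by a reset. With $\nu$ the uniform row, put

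$$\bar P_{sa}=\gamma P_{sa}+(1-\gamma)\nu,\qquad \varrho_g=(1-\gamma)\nu X_g>0,\qquad D_g=X_g-\big(\min_sX_g(s)\big)\mathbf 1.$$

All trajectories below follow $\bar P$. Every stationary policy is irreducible, and the row diameter is at most $1-1/\tau$. Equation (8) becomes

$$D_g(s)+\varrho_g=\mathbf 1\{s=g\}+\min_a\{G_{sa}+\bar P_{sa}D_g\}. \tag{12}$$

For $s\ne g$, the action $\pi(s)$ gives $D_g(s)<\max D_g$. Define

$$\Delta_g=D_g(g)=\max D_g>0,\qquad w_g=\Delta_g+\tau\varrho_g.$$

Equation (12) at $s=g$ gives $w_g\ge1$.

For a stationary policy $\sigma$ and a stopping time $\theta$ of finite mean, optional stopping in (12) gives

$$D_g(s)+\varrho_g\mathbb E_s^\sigma\theta\ \le\ J_g(s;\sigma,\theta):=\mathbb E_s^\sigma\Big[\sum_{k<\theta}\big(\mathbf 1\{S_k=g\}+G_{S_k\sigma(S_k)}\big)+D_g(S_\theta)\Big], \tag{13}$$

with equality for $\sigma=\pi_g$.

We will twice use an elementary inequality. For any square matrix $Q\ge0$ and vector $v$,

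$$(I-Q)v^\pm\le\big((I-Q)v\big)^\pm. \tag{14}$$

For the plus sign, the left side is at most $((I-Q)v)_s$ where $v_s>0$, and is nonpositive elsewhere. The minus sign follows by negating $v$.

### A.2 A balanced representation

Fix $f\in[0,1]^n$. Each vector $\lambda=X^{-1}f+tu$, $t\in\mathbb R$, makes $D\lambda-f$ constant. Since $u>0$, we can choose $t$ so that

$$\sum_g\lambda_g^+\Delta_g=\sum_g\lambda_g^-\Delta_g=:\Lambda.$$

We will prove that $\Lambda/\tau$ is bounded in terms of $n$. Assume $\Lambda>0$, since otherwise $\lambda=0$.

Regard $\varrho$ as a row. The identity $(I-\bar P_\pi)D=I-R-\mathbf 1\varrho$ gives

$$(I-R)\lambda=(I-\bar P_\pi)f+(\varrho\lambda)\mathbf 1.$$

The first term on the right has entries in $[-1,1]$. Since $(I-R)^{-1}\ge0$ and $\lambda$ has entries of both signs, we must have $|\varrho\lambda|\le1$. Put $F^\pm=D\lambda^\pm$. By (14),

$$(I-\bar P_\pi)F^\pm+(\varrho\lambda^\pm)\mathbf 1=(I-R)\lambda^\pm\le2\cdot\mathbf 1. \tag{15}$$

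Evaluating at a maximizer of $F^\pm$ gives $\varrho\lambda^\pm\le2$. Therefore

$$\sum_g|\lambda_g|\varrho_g\le4,\qquad \|\lambda\|_1\le\sum_g|\lambda_g|w_g\le2\Lambda+4\tau. \tag{16}$$

A bound on $\Lambda/\tau$ proves the theorem. Indeed, for a zero-sum $\eta$, take $f$ to be the indicator of $\{\eta>0\}$. Then

$$\tfrac12\|\eta\|_1=\eta f=\eta X\lambda\le(2\Lambda+4\tau)\|\eta X\|_\infty.$$

**The contradiction sequence.** Suppose there is a sequence of instances on the same $n$ states with $\Lambda/\tau\to\infty$. All $O(\cdot)$ and $o(\cdot)$ statements refer to this sequence. Let $\theta_x$ be the hitting time of $x$, counted from time zero, and put $\mathsf h_\sigma(x)=\max_s\mathbb E_s^\sigma\theta_x$. Pass to a subsequence on which each of the finitely many ratios

$$w_g/w_r,\qquad |\lambda_g|w_g/\Lambda,\qquad \mathsf h_\sigma(x)/\tau\quad\big(\sigma\in\{\pi\}\cup\{\pi_g:g\in S\}\big)$$

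converges in $[0,\infty]$.

Call $g$ *heavy* if $|\lambda_g|w_g/\Lambda$ has a positive limit. By (16), every state has $|\lambda_g|w_g=O(\Lambda)$, and every heavy state has $\tau\varrho_g=o(w_g)$. Call a stopping time *quick* if its mean is $O(\tau)$ from every state under the policy in use.

### A.3 States reached within a mixing time

Define the *bulk* of $\sigma$ by $B_\sigma=\{x:\mathsf h_\sigma(x)=O(\tau)\}$. It is a fixed subset of $S$.

**Lemma 4** (Bulk)**.** *The set $B_\sigma$ is nonempty. Started in $B_\sigma$, the $\sigma$-chain leaves it by a quick time with probability $o(1)$. Eventually every row $\bar P_{sa}$ gives $B_\sigma$ mass at least $1/(2\tau)$.*

*Proof.* Let $\mu$ be stationary for $\sigma$, and choose $x$ with $\mu_x\ge1/n$. The vector $\psi=\sum_{k\ge0}(\bar P_\sigma^ke_x-\mu_x\mathbf 1)$ has span at most $\sum_k(1-1/\tau)^k=\tau$. It solves $(I-\bar P_\sigma)\psi=e_x-\mu_x\mathbf 1$, so $\mu_x\mathbb E_s^\sigma\theta_x=\psi(x)-\psi(s)$. Hence $\min_x\mathsf h_\sigma(x)\le n\tau$ in every instance, and the bulk is nonempty.

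Suppose the second claim fails. By Markov's inequality, there are $x\in B_\sigma$, $y\notin B_\sigma$, and constants $p,C>0$ with $\Pr_x(\theta_y\le C\tau)\ge p$ along a subsequence. Repeatedly waiting for $x$ and then running for $\lceil C\tau\rceil$ steps gives $\mathsf h_\sigma(y)=O(\tau)$ on that subsequence. This contradicts $\mathsf h_\sigma(y)/\tau\to\infty$.

Apply the second claim at time $\lceil\tau\rceil$. It forces $\min_{x\in B_\sigma}\bar P_\sigma(x,S\setminus B_\sigma)=o(1/\tau)$. Every row is within total variation $1-1/\tau$ of the minimizing row, so it gives the bulk mass at least $(1-o(1))/\tau$. □

**Lemma 5** (Avoided tasks vanish on the bulk)**.** *Either let $\sigma=\pi$ and $g$ be arbitrary, or let $\sigma=\pi_h$ with $h$ heavy and $w_h=O(w_g)$.*

*(a) From $B_\sigma$, the expected toll paid by $\sigma$ before a quick time is $o(w_g)$. In the second case, $h\notin B_\sigma$.*

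*(b) If $g\notin B_\sigma$, then $\tau\varrho_g=o(w_g)$, and $D_g=o(w_g)$ on $B_\sigma$.*

*Proof.* (a) The policy $\pi$ pays no toll. For $\sigma=\pi_h$, use equality in (13), starting at a zero of $D_h$ and stopping at $x\in B_\sigma$. This gives $D_h(x)\le\varrho_h\mathsf h_\sigma(x)=o(w_h)$. Since $D_h(h)=(1-o(1))w_h$, we get $h\notin B_\sigma$. Using equality again from $x$, the toll before a quick time $\theta$ is at most $D_h(x)+\varrho_h\mathbb E\theta=o(w_h)$.

(b) Let $\theta$ be quick, and let $\theta'$ be the earlier of $\theta$ and the exit from $B_\sigma$. There is no visit to $g$ before $\theta'$. For $x\in B_\sigma$, inequality (13), part (a), and Lemma 4 give

$$D_g(x)+\varrho_g\mathbb E_x\theta'\le\mathbb E_x\big[D_g(S_{\theta'})\mathbf 1\{S_{\theta'}\in B_\sigma\}\big]+o(w_g).$$

Taking $\theta=\theta_y$ for $y\in B_\sigma$ shows that $D_g$ varies by $o(w_g)$ on the bulk. Next take $\theta=\lceil\tau\rceil$, with $x$ maximizing $D_g$ on the bulk. Then $\mathbb E_x\theta'\ge(1-o(1))\tau$, so $\tau\varrho_g=o(w_g)$.

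Finally, (12) at a zero $s$ of $D_g$ gives $\bar P_{s\pi_g(s)}D_g\le\varrho_g$. This row gives the bulk mass at least $1/(2\tau)$. Hence $\min_{B_\sigma}D_g\le2\tau\varrho_g=o(w_g)$. □

### A.4 Isolating a jointly avoidable set

Let $U\subseteq S$ be nonempty. For a set $W\supseteq U$, write $\theta^W$ for the earlier of $\theta$ and the exit from $W$. Call $(\sigma,W)$ *admissible for $U$* if, from every state of $U$ and for every quick $\theta$:

- the $\sigma$-chain has $S_{\theta^W}\notin W$ with probability $o(1)$; and
- its expected toll before $\theta^W$ is $o(w_g)$ for every $g\in U$.

The pair $(\pi,S)$ is always admissible. Call $r\notin U$ *negligible for $U$* if some admissible pair satisfies

$$|\lambda_r|\,J_r(s;\sigma,\theta^W)=o(\Lambda)\qquad\text{for all }s\in U\text{ and all quick }\theta. \tag{17}$$

Both properties persist when $U$ shrinks. Taking $\theta=0$ in (17) shows that $|\lambda_r|D_r=o(\Lambda)$ on $U$.

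**Lemma 6** (Isolation)**.** *There are a nonempty set $U$ and a bulk $B$ disjoint from it with three properties. Every $r\notin U$ is negligible for $U$. Every $g\in U$ has $w_g=(1+o(1))\Delta_g$ and $D_g=o(\Delta_g)$ on $B$. For both signs,*

$$\sum_{g\in U}\lambda_g^\pm\Delta_g\ge\Lambda/n-o(\Lambda). \tag{18}$$

*Proof.* We maintain a nonempty set $U\subseteq B_\pi$ outside which every state is negligible.

Start with $U=B_\pi$. For $r\notin U$, use the pair $(\pi,B_\pi)$. There are no visits to $r$ and no toll before stopping. The terminal term has mean $o(w_r)$ by Lemmas 4 and 5. Hence $J_r=o(w_r)$, which gives (17).

Any set with the maintained property satisfies (18). Indeed, $\max F^\pm\ge\max_g\lambda_g^\pm\Delta_g\ge\Lambda/n$. For $x\in B_\pi$, optional stopping in (15) gives

$$F^\pm(x)\ge\max F^\pm-2\mathsf h_\pi(x)\ge\Lambda/n-o(\Lambda).$$

When $x\in U$, the tasks outside $U$ contribute only $o(\Lambda)$ to $F^\pm(x)$. This proves (18). In particular, $U$ contains a heavy state.

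Choose a heavy $h\in U$ such that $w_h=O(w_g)$ for every heavy $g\in U$. Perform two steps.

*Step 1.* Remove all $r\in U$ with $w_r=o(w_h)$. These states are not heavy. Use the pair $(\pi_r,S)$ for such an $r$. Equality in (13) gives $J_r=O(w_r)$ at every quick time. The toll is at most $J_r$, so it is $o(w_g)$ for each remaining $g$. Also $|\lambda_r|J_r=o(\Lambda)$. Thus $r$ is negligible. The new $U$ still contains $h$, and $w_h=O(w_g)$ for all $g\in U$.

*Step 2.* Put $B=B_{\pi_h}$. If $U\cap B=\varnothing$, stop; Lemma 5(b) gives the remaining conclusions. Otherwise replace $U$ by $U\cap B$. The pair $(\pi_h,B)$ is admissible for the new set by Lemmas 4 and 5(a). Each removed state $r$ is not visited before stopping, and its toll and terminal terms have mean $o(w_r)$ by Lemmas 4 and 5. Thus $r$ is negligible. Choose a new $h$ and repeat.

Each repetition removes $h$, because $h\notin B_{\pi_h}$. The procedure therefore stops. □

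### A.5 A nearly positive local inverse

Fix $U$ and $B$ from Lemma 6. For $\xi\in\mathbb R^U$, put $\|\xi\|_\Delta=\sum_{g\in U}|\xi_g|\Delta_g$.

Take any admissible pair $(\sigma,W)$. Run $\sigma$ from $U$ and kill the chain on entering $B\cup(S\setminus W)$, a set disjoint from $U$. By Lemma 4, the hitting time of $B$ has mean at most $2\tau$ under every policy, so it is quick.

An *excursion* runs from a state of $U$ until the next visit to $U$ or until killing. Let $K_{ss'}$ be the probability that an excursion from $s$ ends at $s'\in U$. Then

$$N=(I-K)^{-1}\ge0,\qquad N\mathbf 1\le2\tau\mathbf 1.$$

For $s\in U$ and $g\in S$, let $E_{sg}\ge0$ be the expected sum of three quantities for one excursion: its toll; its number of visits to $g$ before it ends, if $g\notin U$; and the value of $D_g$ at its endpoint, if it is killed. Applying (13) to one excursion gives

$$(I-K)D_{UU}=I-Q+E_{UU}\ \text{ for some }Q\ge0,\qquad (I-K)D_{Ur}\le E_{Ur}\quad(r\notin U). \tag{19}$$

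By the strong Markov property, $NE$ sums these quantities until killing. Admissibility and Lemma 6 therefore give $NE_{Ug}=o(\Delta_g)$ for $g\in U$. For $r\notin U$, the vector $NE_{Ur}$ is $J_r$ at the killing time.

Given $\xi\in\mathbb R^U$, put $\phi=(I-K)D_{UU}\xi$. By (14) and (19),

$$(I-Q)\xi^\pm\le\phi^\pm+E_{UU}\xi^\mp,\qquad\text{so}\qquad (I-K)D_{UU}\xi^\pm\le\phi^\pm+E_{UU}|\xi|.$$

Multiply by $N$ and use $\|\xi^\pm\|_\Delta\le n\|D_{UU}\xi^\pm\|_\infty$. Uniformly in $\xi$,

$$\|\xi^\pm\|_\Delta\le n\|N\phi^\pm\|_\infty+o(1)\|\xi\|_\Delta. \tag{20}$$

Adding the two inequalities gives, eventually,

$$\|\xi\|_\Delta\le3n\,\big\|N|\phi|\big\|_\infty. \tag{21}$$

In particular, $D_{UU}$ is invertible. This matrix does not depend on the admissible pair, so we may use a different pair for each right-hand side below.

*The function $f$.* Use $(\pi,S)$. Here $|\phi|=|(I-K)f_U|\le\mathbf 1$, so $\|D_{UU}^{-1}f_U\|_\Delta\le6n\tau=o(\Lambda)$.

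*An outside task $r$.* Use the pair that makes $r$ negligible. Here $\phi=(I-K)D_{Ur}\le E_{Ur}$, so $|\phi|\le2E_{Ur}-\phi$. Hence $N|\phi|\le2NE_{Ur}-D_{Ur}\le2NE_{Ur}$. Equations (17) and (21) give $\|\lambda_rD_{UU}^{-1}D_{Ur}\|_\Delta=o(\Lambda)$.

*The constant.* Use $(\pi,S)$ and put $v=D_{UU}^{-1}\mathbf 1$. Here $\phi=(I-K)\mathbf 1\ge0$ and $N\phi=\mathbf 1$. Equation (21) gives $\|v\|_\Delta\le3n$, and then (20) gives $\|v^-\|_\Delta=o(1)$.

Now write $D\lambda=f+k\mathbf 1$. Since $0\le F^\pm\le\Lambda$, we have $|k|\le\Lambda+1$. Restricting to the rows in $U$ yields

$$\lambda_U=kv+D_{UU}^{-1}f_U-\sum_{r\notin U}\lambda_rD_{UU}^{-1}D_{Ur}.$$

If $k\ge0$, the negative part of $\lambda_U$ has norm $o(\Lambda)$. If $k<0$, its positive part does. Either case contradicts (18). This proves Theorem 3. □

## B PROOF OF THE LINEAR DIMENSION BOUND

We use the following result.

**Minimum-occupation structure** (Anonymous, 2026, Theorem 2)**.** *The value matrix $M$ of $\mathcal C_{\rm full}$ is invertible. Its inverse $C$ has $0<C_{gg}\le1$, nonpositive off-diagonal entries, and positive row sums.*

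In particular, row $C_g$ has $\|C_g\|_1\le2C_{gg}\le2$.

Fix a zero-sum row $\eta$. Put $e=\|\eta V\|_\infty$, $y=\eta M$, and $J=S\setminus\{o\}$.

**The retained coordinates.** Let $\Phi=V_g-M_g$ for $g\in J$. At each state $s$, the quantity $\Phi(s)+\epsilon\mathbf 1\{s=o\}$ lies between $\gamma\min_aP_{sa}\Phi$ and $\gamma\max_aP_{sa}\Phi$. Hence $\operatorname{span}(\Phi)\le\epsilon+\gamma\kappa\operatorname{span}(\Phi)$, so $\operatorname{span}(\Phi)\le\epsilon\tau$. It follows that

$$\|y_J\|_1\le ne+\tfrac12n\epsilon\tau\|\eta\|_1. \tag{22}$$

**The home coordinate.** Put $d=\operatorname{span}(Y)$ and $\bar Y=Y-(\min Y)\mathbf 1$. For any states $s,s'$,

$$Y(s)-Y(s')\le\mathbf 1\{s=o\}-\mathbf 1\{s'=o\}+\gamma\kappa d.$$

Taking $s'=o\ne s$ gives $d\ge1/2$. Taking $s'$ to be a minimizer gives $\bar Y(s)\le\gamma\kappa d$ for $s\ne o$, and thus $\bar Y(o)=d$. The signs of $C$ now imply

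$$C_o\bar Y\ge C_{oo}\,d/\tau,\qquad |C_g\bar Y|\le d\quad(g\in S).$$

Since $\eta Y=\eta\bar Y=\sum_gy_gC_g\bar Y$, inequality (9) gives

$$C_{oo}|y_o|\le\tau\big(2e/\epsilon+\|y_J\|_1\big). \tag{23}$$

**Combining the bounds.** From $\eta=yC$, (22), and (23),

$$\|\eta\|_1\le2\|y_J\|_1+2C_{oo}|y_o|\le4\tau(n+\epsilon^{-1})e+2n\epsilon\tau^2\|\eta\|_1.$$

We have $\tau\le(1-\kappa)^{-1}$, so $2n\epsilon\tau^2\le1/2$. Also $n\le1/(4\epsilon)$. Therefore

$$\|\eta\|_1\le\frac{10\tau}{\epsilon}\,e\le\frac{40n}{(1-\kappa)^3}\|\eta V\|_\infty.$$

Lemma 2 proves Theorem 2. □

## C LOWER BOUNDS FOR DESIGNED LIBRARIES

### C.1 From a weak direction to two indistinguishable kernels

Put $\beta=\gamma\kappa$, so $\tau=(1-\beta)^{-1}$. A *witness of strength $L$ at discount $\beta$* consists of a reserved state $x$, a kernel $P^0$ on $S\setminus\{x\}$ with at most $A$ actions per state, and a nonzero zero-sum row $\eta$ on $S\setminus\{x\}$, such that

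$$L\|\eta V^0\|_\infty\le\|\eta\|_1.$$

Here $V^0$ is the library's value matrix for $P^0$ at discount $\beta$. No diameter bound is imposed on $P^0$.

**Lemma 7** (Probe)**.** *A witness of strength $L>0$ gives $\mathcal R_{\mathcal C}(\delta;H,\kappa)\ge\min\{\kappa,LH\delta\}$. If $\eta V^0=0$, the risk is at least $\kappa$ even at $\delta=0$.*

*Proof.* Scale $\eta$ to have $\|\eta\|_1=2$. For $t\in[0,1]$, extend $P^0$ by giving every action at $x$ the probability row $\eta^-+t\eta$. Fix a probability row $\nu$ on $S\setminus\{x\}$, and replace every row $p$ by $\kappa p+(1-\kappa)\nu$. The resulting kernel $P^{(t)}$ has diameter at most $\kappa$, and no row enters $x$.

Substitution in (1) shows that its value for task $i$ on $S\setminus\{x\}$ is

$$V_i^0+\gamma H(1-\kappa)(\nu V_i^0)\mathbf 1.$$

This does not depend on $t$. The critic tables of $P^{(t)}$ and $P^{(0)}$ therefore differ only at $x$, by $\kappa t\,\eta V^0$.

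Choose $t$ with $\kappa t=\min\{\kappa,LH\delta\}$, or $t=1$ if $\eta V^0=0$. The midpoint of the two normalized tables is within $\delta$ of both. The rows at $x$ are $2\kappa t$ apart. Given this midpoint, any decoder has expected error at least $\kappa t$ under one of the kernels. □

### C.2 Prescribing value differences with action sets

**Lemma 8** (Two menus)**.** *Let $\rho_1,\dots,\rho_m\in\mathbb R^U$ and $b_1,\dots,b_m\in\mathbb R$. Suppose that, for all $i,j$,*

$$\alpha\ge0\ \text{ and }\ \rho_i-\alpha\rho_j\text{ constant}\quad\Longrightarrow\quad b_i=\alpha b_j. \tag{24}$$

*For every sufficiently small $\zeta>0$, there are nonempty sets $\mathcal P,\mathcal P'$ of at most $m$ probability rows on $U$ such that*

$$\min_{p\in\mathcal P}p\rho_i-\min_{p\in\mathcal P'}p\rho_i=\zeta b_i\qquad(1\le i\le m).$$

*Proof.* Subtract from each $\rho_i$ its mean. If the result is zero, (24) with $\alpha=0$ gives $b_i=0$, and the required identity is automatic. Rescale each other pair $(\rho_i,b_i)$ so that $\|\rho_i\|_2=1$. By (24), equal vectors then have equal $b_i$, so we may assume they are distinct. If none remains, any menus work.

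Let $\nu$ be uniform on $U$, put $r=1/(2|U|)$, and set

$$p_j(\zeta)=\nu-(r-\zeta b_j)\rho_j^\top.$$

These are probability rows for small $\zeta\ge0$, and $p_j(\zeta)\rho_i=-(r-\zeta b_j)\langle\rho_j,\rho_i\rangle$. Distinct unit vectors have inner product below one. For small $\zeta$, the minimum over $j$ is therefore attained at $j=i$ and equals $-r+\zeta b_i$. Take $\mathcal P=\{p_j(\zeta)\}_j$ and $\mathcal P'=\{p_j(0)\}_j$. □

### C.3 Proof of the pair obstruction

Put $U'=U\setminus\{y,z\}$ and write $S\setminus U=\{s,s',x\}$. For a probability row $\mu=(\mu_y,\mu_z)$ with positive entries, define

$$\rho_i=c_i\ \text{ on }U',\qquad \rho_i(y)=\rho_i(z)=\mu_yc_i(y)+\mu_zc_i(z),\qquad b_i=c_i(y)-c_i(z).$$

We claim that (24) holds for all but finitely many $\mu$. Suppose $\rho_i-\alpha\rho_j$ is constant with $\alpha\ge0$. Then $c_i-\alpha c_j$ is constant on $U'$, and its trace is orthogonal to $\mu$. It suffices to show that this trace is zero.

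If $c_j$ is not local, constancy on $U'$ determines $\alpha$ independently of $\mu$. Only finitely many traces arise in this way. Each nonzero one excludes at most one $\mu$.

If $c_j$ is local, so is $c_i$. Under hypothesis 1, the trace of $c_i-\alpha c_j$ lies on the given line, and we exclude the at most one $\mu$ orthogonal to that line. Under hypothesis 2, its two coordinates cannot have strictly opposite signs. Orthogonality to a positive $\mu$ then forces both to vanish. This proves the claim.

Fix such a $\mu$, and take $\zeta,\mathcal P,\mathcal P'$ from Lemma 8. They depend only on the library. Define $P^0$ as follows. States in $U'$ are absorbing. Both $y$ and $z$ move according to $\mu$. The actions at $s$ are the rows of $\mathcal P$, and those at $s'$ are the rows of $\mathcal P'$.

On $U$ we have $V_i^0=c_i+(\tau-1)\rho_i$. Hence $V_i^0(y)-V_i^0(z)=b_i$, and $|V_i^0-\tau\rho_i|\le2$ on $U$. Using $\beta\tau=\tau-1$ in the Bellman equation at $s$ gives

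$$\Big|V_i^0(s)-\tau\min_{p\in\mathcal P}p\rho_i\Big|\le4.$$

The same bound holds at $s'$ with $\mathcal P'$. Thus the row

$$\eta=(e_y-e_z)^\top-\frac{(e_s-e_{s'})^\top}{\zeta\tau}$$

satisfies $\|\eta\|_1\ge2$ and $\|\eta V^0\|_\infty\le8/(\zeta\tau)$. This is a witness of strength $\zeta\tau/4$ at every $\beta\in[0,1)$. Lemma 7 proves Lemma 3. □

### C.4 Proof of Theorem 1(b)

We may assume that neither hypothesis of Lemma 3 holds for any $U,y,z$. Then every such choice has two local tasks with linearly independent traces. Below, $U$ always has $n-3$ states.

Say that a task *isolates $y$ in a set* if it is constant on the rest of that set and takes a different value at $y$. In a set of at least three states, a task isolates at most one state.

**Every state is isolated in every $U$ containing it.** Suppose no task isolates $y$ in $U$. Fix $z\in U\setminus\{y\}$. No local trace has the form $(t,0)$ with $t\ne0$, so both independent traces have a nonzero second coordinate. Their two tasks isolate $z$ in $U\setminus\{y\}$. Different choices of $z$ give different tasks. The library then has at least $2(n-4)>n$ tasks, a contradiction.

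**Every state is isolated in $S$.** A task that isolates a state in some $U$ takes one value on at least $n-4>n/2$ states. Call this its *background value*.

Fix $y$, and let $\mathcal F$ be the set of tasks that isolate $y$ in at least one $U$. Each differs from its background value at $y$. Now fix one $U\ni y$. The $n-4$ other states of $U$ are isolated in $U$ by distinct tasks, and these take their background value at $y$. Hence $|\mathcal F|\le4$.

Suppose no task isolates $y$ in $S$. Each task in $\mathcal F$ then differs from its background value at some second state. Since $n-3\ge5$, there is a set $U$ containing $y$ and one such state for each task in $\mathcal F$. No task isolates $y$ in this $U$, contradicting the previous step.

**The signs agree.** We have found $n$ distinct tasks, so they form the whole library. After reordering,

$$c_g=\alpha_ge_g+k_g\mathbf 1,\qquad 0<|\alpha_g|\le2.$$

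If $\alpha_y>0>\alpha_z$ for some $y,z$, hypothesis 2 holds for any $U$ containing them. All signs therefore agree. They are not all positive, since $\mathcal C$ is not equivalent to $\mathcal C_{\rm full}$.

**Seeking every state is unstable.** It remains to treat $\alpha_g<0$ for all $g$. Reserve a state $x$, and place four other states on a cycle. At each of the four, allow three deterministic actions: stay, or move to either neighbor. Make the remaining states absorbing.

For $g$ on the cycle, it is optimal to move to $g$ along a shortest path and stay there. On the cycle, therefore,

$$V_g^0(z)=\alpha_g\tau\beta^{\operatorname{dist}(z,g)}+\tau k_g.$$

The values of all other tasks are constant on the cycle. Let $\eta$ alternate between $1$ and $-1$ around it. Then $\|\eta\|_1=4$, while

$$\|\eta V^0\|_\infty\le2\tau(1-2\beta+\beta^2)=2/\tau.$$

This is a witness of strength $2\tau$.

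Every library in Theorem 1(b) thus has a witness of strength $c_{\mathcal C}\tau$ at every $\beta\in[0,1)$. Lemma 7 completes the proof. □

### C.5 Horizon-dependent and generic libraries

*Proof of Corollary 1.* For $\kappa<1$, use Theorem 1(a) and $\tau\le(1-\kappa)^{-1}$.

Let $\kappa=1$ and fix $L>0$. By Appendix C.4, each library of $n-1$ tasks has a witness at some $\beta\in[1/2,1)$ with $L\|\eta V^0\|_\infty<\|\eta\|_1$. Values are continuous in the costs, so the same witness serves a neighborhood of that library. The set $[-1,1]^{n(n-1)}$ is compact, so finitely many witnesses serve all libraries.

Let $\gamma$ be at least the largest of their discounts. For a witness at discount $\beta$, apply Lemma 7 in the subclass of diameter at most $\beta/\gamma\in[1/2,1]$. Every library of $n-1$ tasks then satisfies

$$\mathcal R_{\mathcal C}(\delta;H,1)\ge\min\{1/2,\ LH\delta\}\qquad(\delta\ge0).$$

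Since $L$ was arbitrary, no uniform $O(H\delta)$ bound is possible. □

*Proof of Proposition 2.* Choose a set $U$ of three states and three further states $s,s',x$. Let $\rho_i$ be the restriction of $c_i$ to $U$. Modulo constants these are vectors in a plane. For almost every library they are nonzero and lie on distinct rays, so (24) holds for every choice of the $b_i$.

Take $b_i=c_i(s')-c_i(s)$. For large $\tau$, apply Lemma 8 with $\zeta=1/(\tau-1)$. Give $s$ and $s'$ the two resulting menus, and make all other states of $S\setminus\{x\}$ absorbing. Then

$$V_i^0(s)-V_i^0(s')=c_i(s)-c_i(s')+(\tau-1)\zeta b_i=0$$

for every task. Lemma 7 with $\eta=(e_s-e_{s'})^\top$ gives risk at least $\kappa$ with exact critics. □
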